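\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\usepackage{algorithmic}

\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\E{\mathbb{E}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{A Half-Nat Threshold for Estimating\\ the Entropy of a Finite Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a cover is the least entropy of a partition finer than this cover. We ask how many samples from an unknown source are needed to estimate it within $\delta$ nats, in the worst case over all sources and all covers with $n$ sets. For disjoint sets, $O(n/\ln n)$ samples are known to suffice for every fixed $\delta$. We show that overlaps create a threshold: the answer is $\Theta(n)$ for every fixed $\delta<1/2$ and $o(n)$ for every fixed $\delta>1/2$. The logarithmic saving does not return just above the threshold: for every $\gamma>0$ there is $\delta>1/2$ which requires at least $n/(\ln n)^\gamma$ samples when $n$ is large.
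\end{abstract}

\section{Introduction}

A lossy code splits the data space into cells and transmits the label of the cell containing a given point. In the approach of M.~\'Smieja and J.~Tabor \cite{Sm,ST}, which builds on those of A.~R\'enyi \cite{Re} and E.~C.~Posner et al. \cite{Po}, the admissible error is specified by a cover, and the cost of the best code is the entropy of this cover. For a finite cover and a known source, the calculation of this entropy was reduced in \cite{ST} to a comparison of finitely many partitions.

In this paper the source is known only through a sample, and we ask how large the sample has to be.

We begin with the definitions. Let $(X,\Sigma,\mu)$ be a probability space and let $\Q=\{Q_1,\ldots,Q_n\}$ be a measurable cover of $X$, also called an error-control family. For a countable measurable partition $\P$ we write $\P\prec\Q$ if every cell of $\P$ lies in some $Q_i$. The entropy of $\Q$ is\footnote{We measure entropy in nats. Half a nat is about $0.72$ bits.}
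\begin{equation}
H(\mu;\Q):=\inf_{\P\prec\Q}\ \sum_{P\in\P}-\mu(P)\ln\mu(P).
\end{equation}
By the partition reduction \cite[Corollary III.3]{ST}, the infimum is attained, after a suitable renumbering of the sets, on
\begin{equation}\label{ordered}
\P=\Big\{Q_i\setminus\bigcup_{k<i}Q_k\Big\}_{i=1}^n .
\end{equation}

An estimator knows $\Q$, receives $m$ independent points drawn from $\mu$, and may use random coins. We call it $\delta$-accurate if, for every $\mu$, its output is within $\delta$ of $H(\mu;\Q)$ with probability at least $2/3$. By $m_\delta(n)$ we denote the least $m$ for which every cover with at most $n$ sets has a $\delta$-accurate estimator. We count samples only and do not restrict the running time.

\begin{example}\label{exPart}
If the sets $Q_i$ are disjoint, then $H(\mu;\Q)$ is the Shannon entropy of a distribution on $n$ symbols. G.~Valiant and P.~Valiant \cite{VV} proved that $O(n/\ln n)$ samples then suffice for every fixed $\delta$, and that this order is optimal for small $\delta$. The minimax rates were found in \cite{WY,JVHW}.
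\end{example}

Thus each partition (\ref{ordered}) has an entropy which can be estimated from $O(n/\ln n)$ samples. The next example shows why their minimum is a different matter.

\begin{example}\label{exPairs}
Let $n$ be even, let $[n]:=\{1,\ldots,n\}$ and $X=[n]^2$, and let $Q_i$ consist of the pairs containing $i$. The uniform source has entropy at least $\ln(n/2)+1/2$ (see Lemma \ref{generic}). If instead the source is uniform on the pairs with exactly one coordinate in a hidden half of $[n]$, then the entropy is at most $\ln(n/2)$. In both cases each coordinate is uniform, so the frequencies of the symbols do not reveal the difference.
\end{example}

We show that the saving of Example \ref{exPart} is lost entirely below half a nat. There are absolute constants $c,C>0$ such that, for $0<\delta<1/2$ and $n\geq 2/(1-2\delta)$ (see Theorems \ref{thPlug} and \ref{thLinear}),
\begin{equation}
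c(1-2\delta)\,\frac{n}{\delta^2}\leq m_\delta(n)\leq C\,\frac{n}{\delta^2}.
\end{equation}
Above half a nat a sublinear sample is enough, however the sets overlap. For every $\delta>1/2$ there is $c_\delta>0$ such that, for large $n$ (see Theorem \ref{thSub}),
\begin{equation}\label{introSub}
m_\delta(n)\leq n\exp\big(-c_\delta(\ln\ln n)^{1/3}\big).
\end{equation}
The saving in (\ref{introSub}) cannot be improved to $\ln n$, nor to any power of $\ln n$ independent of $\delta$. For every integer $\ell\geq2$, for $\delta=\frac12+\frac14 400^{-\ell}$ and large $n$ (see Theorem \ref{thLog}),
\begin{equation}
m_\delta(n)\geq n/(\ln n)^{20/\ell}.
\end{equation}
The exact order of $m_\delta(n)$ for $\delta\geq1/2$ remains open.

To our knowledge, $m_\delta(n)$ has not been studied before. For a known source, computing $H(\mu;\Q)$ is the minimum entropy set cover problem of E.~Halperin and R.~M.~Karp \cite{HK}. J.~Cardinal, S.~Fiorini and G.~Joret \cite{CFJ} proved that the greedy algorithm errs by at most one nat and that any smaller constant is NP-hard to guarantee. By our results, an interval of length one nat is also the limit of what $o(n)$ samples can determine, with unlimited computation. The same authors gave a constant-time approximation for bounded-degree graphs which can be queried \cite{CFJ2}. Consistency of empirical estimates of the rate-distortion function was studied in \cite{HaKo}. The closest lower bound we know is that of M.~Kapralov et al. \cite{KMNT} for estimating the matching number from random edges. Like \cite{KMW,KMNT}, we use instances which look alike locally.

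\section{Estimation by the Empirical Measure}

In this section we prove the linear upper bound. By (\ref{ordered}), the entropy depends only on the law of the set $\{i:x\in Q_i\}$. For upper bounds we may therefore assume that $X$ is the finite family of all nonempty subsets of $[n]$. We write $H(\mu)$ for $H(\mu;\Q)$.

For $A\subset[n]$ and weights $w\in[0,\infty)^n$ we put
\begin{align}
u_\mu(A)&:=\mu\Big(X\setminus\bigcup_{i\in A}Q_i\Big),\\
J_\mu(w)&:=\int-\ln\max_{i:\,x\in Q_i}w_i\,d\mu(x)+\sum_i w_i-1 .
\end{align}
If $w\in[0,1]^n$ and $A_t=\{i:w_i\geq t\}$, then Fubini's theorem gives
\begin{equation}\label{layers}
J_\mu(w)+1=\int_0^1\big(u_\mu(A_t)+t|A_t|\big)\frac{dt}{t}.
\end{equation}

\begin{observation}\label{obsJ}
If the sets are numbered by decreasing $w_i$, then the partition (\ref{ordered}) has entropy at most $J_\mu(w)$. Hence $H(\mu)\leq J_\mu(w)$. Equality holds when the $w_i$ are the cell measures of an optimal partition (\ref{ordered}).
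\end{observation}
\begin{IEEEproof}
Let $p_i$ be the cell measures for this numbering. Then $J_\mu(w)$ minus the entropy equals $\sum_i(p_i\ln(p_i/w_i)-p_i+w_i)\geq0$. For the last claim, note that $\sum_iw_i=1$ and that the maximum in $J_\mu$ is at least the measure of the cell of $x$.
\end{IEEEproof}

Let $\nu$ be the empirical measure of $m$ samples, and let
\begin{equation}
\omega(k):=\sqrt{k\ln(e^6n/k)/m},\quad\text{for real } 0<k\leq n.
\end{equation}
This function is increasing. For $1/n\leq\tau\leq t\leq 1$ we have $\ln(e^6nt)\leq(1+\ln(t/\tau))\ln(e^6n\tau)$, and therefore
\begin{equation}\label{omegaInt}
\int_\tau^1\omega(1/t)\frac{dt}{t}=O(\omega(1/\tau)).
\end{equation}

\begin{lemma}\label{lemDev}
With probability at least $0.98$, all nonempty $A\subset[n]$ satisfy
\begin{equation}\label{dev}
\big|\sqrt{u_\nu(A)}-\sqrt{u_\mu(A)}\big|\leq\omega(|A|),
\end{equation}
and in particular $|u_\nu(A)-u_\mu(A)|\leq2\omega(|A|)$.
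\end{lemma}
\begin{IEEEproof}
The relative entropy of two Bernoulli laws with means $a,b$ is at least $(\sqrt a-\sqrt b)^2$. By the Chernoff bound, a given $A$ of size $k$ violates (\ref{dev}) with probability at most $2e^{-m\omega(k)^2}$. There are at most $(en/k)^k$ such sets, and $2\sum_{k\geq1}e^{-5k}<0.02$.
\end{IEEEproof}

\begin{theorem}\label{thPlug}
If $m\geq n$, then $|H(\nu)-H(\mu)|=O(\sqrt{n/m})$ with probability at least $0.98$, where the constant is absolute. Consequently $m_\delta(n)\leq Cn/\delta^2$ for $0<\delta\leq1$.
\end{theorem}
\begin{IEEEproof}
Assume (\ref{dev}). Let $p_i$ be the cell measures of an optimal partition for $\mu$, and let $w_i:=\max(p_i,1/m)$. Then $J_\mu(w)\leq H(\mu)+n/m$. We bound $u_\nu(A_t)-u_\mu(A_t)$ in (\ref{layers}).

For $t\leq1/m$ we have $A_t=[n]$, and the difference is zero. For $1/m<t\leq1/n$, the points not covered by the sets $Q_i$, $i\in A_t$, lie in cells of measure less than $t$. Thus $u_\mu(A_t)\leq nt$, and the difference is at most $2\omega(n)\sqrt{nt}+\omega(n)^2$. For $t>1/n$ we have $|A_t|\leq1/t$, and it is at most $2\omega(1/t)$. Integrating and using (\ref{omegaInt}), we obtain
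\begin{equation}\label{transfer}
H(\nu)\leq J_\nu(w)\leq H(\mu)+O(\sqrt{n/m}).
\end{equation}
Condition (\ref{dev}) is symmetric, so the same holds with $\mu$ and $\nu$ exchanged.
\end{IEEEproof}

\section{Algorithm for Sublinear Estimation}

A greedy partition has entropy between $H(\mu)$ and $H(\mu)+1$ \cite{CFJ}, so we estimate this entropy and subtract $1/2$. The large greedy cells can be learned from the sample. For the small ones, we predict what a parallel greedy procedure would report on a sample much larger than ours.

Fix $\e\in(0,1]$. We use the parameters
\begin{equation}
\begin{gathered}
K:=\exp\big(c_\e(\ln\ln n)^{1/3}\big),\quad m:=\lceil n/K\rceil,\\
M:=Kn,\quad \tau:=K^3/n,\quad d:=K^5,\quad\Delta:=K^{11},
\end{gathered}
\end{equation}
where $c_\e>0$ is chosen below. Throughout the section $n$ is large, and all terms $o(1)$ are uniform in $\mu$.

Let $Y\subset X$ and let $\xi$ be a finite multiset of points of $X$. A point of $\xi$ is \emph{small} if it lies in $Y$ and in at most $d$ sets $Q_i$. A set $Q_i$ is \emph{overfull} if it contains more than $\Delta$ small points. A \emph{survivor} is a small point which lies in no overfull set. The survivors are processed by a version of the parallel greedy method \cite{BRS}, with slowly increasing probabilities as in \cite{DDLM}.

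\smallskip\hrule\smallskip
\textbf{Algorithm III.1.}\smallskip\hrule\smallskip
\begin{algorithmic}
\STATE all survivors are uncovered; $s_i:=0$ for all $i$
\FOR{$a=\lfloor\log_{1+\e}\Delta\rfloor,\ldots,1,0$}
\STATE $s:=(1+\e)^a$
\FOR{$b=\lceil\log_{1+\e}(d/\e)\rceil,\ldots,1,0$}
\STATE call a set eligible if it contains at least $s$ uncovered survivors
\STATE choose each eligible set independently with probability $(1+\e)^{-b}$
\STATE for each chosen $Q_i$ put $s_i:=s$
\STATE cover each uncovered survivor $x$ lying in a chosen set, and put $s(x):=s$
\ENDFOR
\ENDFOR
\end{algorithmic}
\smallskip\hrule\smallskip

We call the passes of the outer loop phases, and those of the inner loop rounds. The total number of rounds is $r=O_\e(\ln^2K)$. Hence we can fix $c_\e$ so that
\begin{equation}\label{qdef}
q:=\Delta^{2r+4}\leq\sqrt{\ln n}.
\end{equation}
Every survivor is covered at the end. With $\ln^+=\max(\ln,0)$ and the mean taken over the coins of the algorithm, we put
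\begin{equation}
f(x;\xi):=\E\ln^+\frac{\tau M}{s(x)},\qquad F(\xi):=\sum_{x\in\xi}f(x;\xi),
\end{equation}
where $f(x;\xi):=0$ if $x$ is not a survivor.

Let samples arrive at the times of a Poisson process of rate one, and let $\xi_z$ be the multiset collected up to time $z$. We put $\Phi_\mu(z):=\E F(\xi_z)$. This function depends also on $Y$. The estimator is as follows.

\smallskip\hrule\smallskip
\textbf{Algorithm III.2.}\smallskip\hrule\smallskip
\begin{algorithmic}
\STATE draw $m$ samples, with empirical measure $\nu$
\STATE list the sets greedily, each time taking one which covers the most new $\nu$-mass; let $g_i$ be the gain of $Q_i$
\STATE $A_t:=\{i:g_i\geq t\}$, \ $Y:=X\setminus\bigcup_{i\in A_\tau}Q_i$
\STATE $G_1:=\int_\tau^1u_\nu(A_t)\,dt/t$
\STATE with fresh samples, observe $\xi_z$ for $0\leq z\leq m$
\STATE $L:=\lceil m^{1/5}\rceil$
\STATE choose a probability $\mu'$ with $|F(\xi_z)-\Phi_{\mu'}(z)|\leq qm^{4/5}$ for $z=m/L,2m/L,\ldots,m$ (fail if there is none)
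\RETURN $G_1+\Phi_{\mu'}(M)/M-1/2$
\end{algorithmic}
\smallskip\hrule\smallskip

Extrapolation in the sample size goes back to I.~J.~Good and G.~H.~Toulmin \cite{GT}. For its modern forms, including the use of complex analysis, see \cite{OSW,PW}. We shall need two standard facts.

\smallskip
\noindent\textbf{Mecke Equation and Poincar\'e Inequality} (see \cite[Chapters 4 and 18]{LP}) \textit{Let $\xi+x$ denote $\xi$ with the point $x$ added. Then}
\begin{align}
\E F(\xi_z)&=z\int\E f(x;\xi_z+x)\,d\mu(x),\label{mecke}\\
\operatorname{Var}F(\xi_z)&\leq z\int\E\big(F(\xi_z+x)-F(\xi_z)\big)^2d\mu(x).\label{poincare}
\end{align}

\noindent\textbf{Consequence of Two-Constants Theorem} (see \cite[Section 4.3]{Ra}) \textit{Let $\Psi$ be entire and let $0<\eta\leq1\leq B$. If $|\Psi|\leq B$ on the sector $|\arg z|\leq\pi/4$ and $|\Psi|\leq\eta$ on $[0,m]$, then for $M>m$}
\begin{equation}\label{twoconst}
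|\Psi(M)|\leq B\,\eta^{(m/M)^2/2}.
\end{equation}
Indeed, $z\mapsto\sqrt{z^4-m^4}$ maps the open sector slit along $[0,m]$ onto the right half-plane, and the slit corresponds to $[-im^2,im^2]$. So its harmonic measure at $M$ is $\frac2\pi\arcsin(m^2/M^2)\geq(m/M)^2/2$.

\smallskip
First we check that Algorithm III.1 behaves like the sequential greedy method.

\begin{lemma}\label{lemGreedy}
For every $\sigma>0$, each $Q_i$ contains at most $(1+\e)\sigma$ survivors with $s(x)\leq\sigma$. Moreover, $\E\sum_is_i$ is at most $1+10\e$ times the number of survivors.
\end{lemma}
\begin{IEEEproof}
The last round of a phase chooses all eligible sets. Hence, when the phase with threshold $s$ begins, each set has fewer than $(1+\e)s$ uncovered survivors; for the first phase this holds because $\Delta<(1+\e)s$. This gives the first claim.

Fix a survivor $x$. Let $T$ be the round in which it is covered, and let $N_x$ be the number of sets containing $x$ chosen in that round. Since $\sum_is_i\leq\sum_xN_x$, it suffices to prove $\E N_x\leq1+10\e$.

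For $k\leq T$ let $h_k$ be the number of eligible sets containing $x$ in round $k$, multiplied by the probability used in that round. Put $h_k:=0$ for $k>T$, and $S_k:=h_1+\cdots+h_k$. Given the past, $T=k$ has probability at least $1-e^{-h_k}\geq h_k-h_k^2$. Therefore
\begin{equation}
\E N_x=\E\sum_kh_k\leq1+\E\sum_kh_k^2 .
\end{equation}
In the first round of a phase $h_k\leq\e$, and in the other rounds $h_k\leq(1+\e)h_{k-1}$. By induction $h_k\leq\e(1+S_{k-1})$, so
\begin{equation}
\sum_kh_k^2\leq\e(1+S_{T-1})S_T\leq2\e(1+S_{T-1})^2 .
\end{equation}
The process $e^{S_k}\mathbf 1_{\{k<T\}}$ is a nonnegative supermartingale starting from $1$. The maximal inequality gives $\Pr(S_{T-1}\geq t)\leq e^{-t}$, and so $\E(1+S_{T-1})^2\leq5$.
\end{IEEEproof}

As in \cite{PR}, a small number of rounds means that the outcome at a point can be found locally. We use this to control $\Phi_\mu$.

\begin{lemma}\label{lemReg}
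For every $Y$ and $\mu$, the function $\Phi_\mu$ is $q$-Lipschitz on $[0,\infty)$ and $\operatorname{Var}F(\xi_z)\leq q^2z$. Moreover, $\Phi_\mu$ extends to an entire function with $|\Phi_\mu(z)|\leq e^q|z|$ for $|\arg z|\leq\pi/4$.
\end{lemma}
\begin{IEEEproof}
Call two survivors adjacent if they lie in a common set. By induction on the rounds, $f(x;\xi)$ is determined by the survivors within distance $r$ of $x$. There are at most $(1+d\Delta)^r\leq\Delta^{2r}$ of them.

Adding a point to $\xi$ creates or destroys at most $1+d\Delta\leq\Delta^2$ survivors. The value of $f$ can change only within distance $r$ of these, in the old or in the new graph. As $0\leq f\leq4\ln K\leq\Delta$, the sum $F$ changes by at most $2\Delta^{2r+3}\leq q$. This gives the Lipschitz bound and, by (\ref{poincare}), the variance bound.

Now fix $x$. A \emph{query} at $i$ returns the small points of $\xi+x$ lying in $Q_i$, unless $Q_i$ is overfull, in which case it reports only this. We can compute $f(x;\xi+x)$ with at most $k_0:=\Delta^{2r+1}$ adaptive queries: if $x$ is small we query its sets, if it survives we treat the returned points in the same way, and so on up to distance $r$.

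A \emph{cylinder of order $k$} is an event which prescribes the restriction of $\xi$ to some subset of $X$ to be a given multiset of at most $k\Delta$ points. We claim that a function $\varphi$ with $|\varphi|\leq1$, computable with $k$ queries, is a finite sum
\begin{equation}\label{cyl}
\varphi=\sum_\alpha c_\alpha\mathbf 1_{E_\alpha},\quad\text{where }\sum_\alpha|c_\alpha|\mathbf 1_{E_\alpha}\leq3^k,
\end{equation}
and the $E_\alpha$ are cylinders of order $k$. For $k=0$ this is clear. Otherwise let $\varphi_*$ be the continuation after the first answer ``overfull'', and $\varphi_\zeta$ the continuation after any other first answer $\zeta$. Then
\begin{equation}
\varphi=\varphi_*+\sum_\zeta\mathbf 1_{\{\text{the answer is }\zeta\}}(\varphi_\zeta-\varphi_*).
\end{equation}
The events here are disjoint cylinders of order one. A nonempty intersection of cylinders of orders $1$ and $k-1$ is a cylinder of order $k$, so (\ref{cyl}) follows by induction.

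For a cylinder of order $k_0$, the probability under $\xi_z$ has the form $p(z)=cz^be^{-az}$ with $a,c\geq0$ and an integer $0\leq b\leq k_0\Delta$. This function is entire, and $|p(z)|\leq2^{k_0\Delta}p(\operatorname{Re}z)$ in the sector. By (\ref{mecke}) and (\ref{cyl}),
\begin{equation}
|\Phi_\mu(z)|\leq|z|\,\Delta\,3^{k_0}2^{k_0\Delta}\leq e^q|z|. 
\end{equation}
\end{IEEEproof}

Next we compare the predicted quantity with the entropy. The lower bound below is a form of the dual fitting argument of \cite{CFJ2}.

\begin{lemma}\label{lemValue}
If the first sample in Algorithm III.2 satisfies (\ref{dev}), then $G:=G_1+\Phi_\mu(M)/M$ satisfies
\begin{equation}
G-1-\e-o(1)\leq H(\mu)\leq G+10\e+o(1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
A Poisson variable with mean at most $M$ deviates from it by more than $2M/\sqrt K$ with probability at most $2e^{-n}$. By a union bound and Lemma \ref{lemReg}, there is a realization $\xi$ of $\xi_M$ such that $F(\xi)=\Phi_\mu(M)+o(M)$ and the measure $\nu':=\xi/M$ satisfies
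\begin{equation}\label{dev2}
|u_{\nu'}(B)-u_\mu(B)|\leq2K^{-1/2},\quad\text{for all }B\subset[n].
\end{equation}
We run Algorithm III.1 on $\xi$. Note that $\int_{1/M}^\tau dt/t=4\ln K$ and $\omega(2/\tau)=O(\sqrt{\ln K}/K)$. By (\ref{omegaInt}), (\ref{dev}) and (\ref{dev2}), the following replacements change an integral of the form (\ref{layers}) by $o(1)$: $u_\mu$ by $u_{\nu'}$ on $[1/M,\tau]$, and $u_\mu$ by $u_\nu$ on $[\tau,1]$ if the index sets have size at most $1/t$.

\emph{Lower bound.} For any measure $\rho$, if $\rho(Z\cap Q_i)\leq t$ for all $i$, then
\begin{equation}\label{dual}
u_\rho(B)+t|B|\geq\rho(Z),\quad\text{for all }B\subset[n].
\end{equation}
We write $H(\mu)+1$ as (\ref{layers}) with optimal weights. They sum to one, so their level sets have size at most $1/t$ and we can make both replacements. For $t\geq\tau$ we apply (\ref{dual}) to $\nu$ and $Z=X\setminus\bigcup_{i\in A_t}Q_i$, with $A_t$ from Algorithm III.2. For $1/M\leq t<\tau$ we apply it to $\nu'$ and the survivors with $(1+\e)s(x)\leq tM$, as Lemma \ref{lemGreedy} allows. Summing over survivors, we get
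\begin{equation}
H(\mu)+1\geq G_1+\frac1M\sum_x\ln^+\frac{\tau M}{(1+\e)s(x)}-o(1).
\end{equation}
It remains to average over the coins.

\emph{Upper bound.} We first show that the points of $\xi$ in $Y$ which do not survive have $\nu'$-measure $O(K^{-1/2})$. Let $|B|\leq n/K^4$. The set $Y\cap\bigcup_{i\in B}Q_i$ has $\nu$-measure at most $\tau|B|\leq1/K$. Under any measure its mass is $u(A_\tau)-u(A_\tau\cup B)$, and $|A_\tau\cup B|\leq2/\tau$. By (\ref{dev}) and (\ref{dev2}), its $\nu'$-measure is $O(K^{-1/2})$. We apply this to the overfull sets, of which there are at most $2Md/\Delta\leq n/K^4$. We also apply it to $\lfloor n/K^4\rfloor$ random indices, which cover any point lying in more than $d$ sets with probability at least $1/2$. This accounts for both ways of not surviving.

Now define
\begin{equation}
w_i:=\max\big\{g_i\mathbf 1_{\{i\in A_\tau\}},\ \min(\tau,s_i/M),\ 1/M\big\}.
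\end{equation}
For $t>\tau$ the level set of $w$ is $A_t$, and for $t\leq1/M$ it is $[n]$. For $t$ in between, a point of $\xi$ left uncovered by the level set lies in $Y$, and either does not survive or has $s(x)<tM$. After the two replacements, the integral term of $J_\mu(w)$ therefore has mean at most $G_1+F(\xi)/M+o(1)$. By Lemma \ref{lemGreedy},
\begin{equation}
\E\sum_iw_i\leq1-\nu(Y)+(1+10\e)\nu'(Y)+1/K .
\end{equation}
Since $\nu'(Y)=\nu(Y)+o(1)$, this is at most $1+10\e+o(1)$. Observation \ref{obsJ} finishes the proof.
\end{IEEEproof}

The three lemmas together give the main result of this section.

\begin{theorem}\label{thSub}
For every $\delta>1/2$ there is $c_\delta>0$ such that, for all large $n$,
\begin{equation}
m_\delta(n)\leq n\exp\big(-c_\delta(\ln\ln n)^{1/3}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We run Algorithm III.2 with $\e=\min\{1,(\delta-\frac12)/11\}$ and abort it if it asks for more than $3m$ samples, which has probability $o(1)$. With probability at least $0.98$ the first sample satisfies (\ref{dev}); we condition on such a sample. By Lemma \ref{lemReg} and Chebyshev's inequality, $\mu$ itself is an admissible choice of $\mu'$, except with probability at most $Lm^{-3/5}=o(1)$.

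In that case $|\Phi_\mu-\Phi_{\mu'}|\leq2qm^{4/5}$ on the grid. By the Lipschitz bound, $|\Phi_\mu-\Phi_{\mu'}|\leq4qm^{4/5}$ on $[0,m]$. Both functions vanish at zero, so
\begin{equation}
\Psi(z):=\frac{1-e^{-z/m}}{z}\,\big(\Phi_\mu(z)-\Phi_{\mu'}(z)\big)
\end{equation}
is entire. It is bounded by $4e^q$ on the sector and by $4qm^{-1/5}\leq n^{-1/6}$ on $[0,m]$. As $m/M\geq K^{-2}$, formulas (\ref{qdef}) and (\ref{twoconst}) give
\begin{equation}
|\Psi(M)|\leq4\exp\Big(\sqrt{\ln n}-\frac{\ln n}{12K^4}\Big)=o(1).
\end{equation}
Thus the output is $G-1/2+o(1)$. By Lemma \ref{lemValue} its error is at most $1/2+10\e+o(1)\leq\delta$.
\end{IEEEproof}

\section{Lower Bounds for the Number of Samples}

In this section the points of $X$ are nonempty words over an alphabet of at most $n$ letters, and $Q_i$ is the set of words containing the letter $i$. We use the usual testing argument. Suppose that all entropies in one family of sources exceed all those in another by more than $2\delta$. If the laws of $m$ samples, averaged over each family, are at total variation distance less than $1/3$, then $m_\delta(n)>m$.

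The first lemma says that long words with independent letters cost almost one additional nat.

\begin{lemma}\label{generic}
Suppose that a source first draws a class $c$ from a finite set. Given $c$, the word consists of groups of at least $D\geq2$ positions each, and its letters are independent and identically distributed within each group. Let $n_i$ be the number of occurrences of $i$ in the word. If numbers $\lambda_c>0$ satisfy $\E(n_i/\lambda_c)\leq1+\eta$ for all $i$, then
\begin{equation}
H(\mu)\geq\E\ln(1/\lambda_c)+1-1/D-\eta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $w_i$ be the optimal cell measures and let $W$ be the largest weight of a letter in the word. By Observation \ref{obsJ}, $H(\mu)=\E(-\ln W)$.

Condition on $c$ and write $\lambda=\lambda_c$. Let $v(t)$ be the expected number of positions whose letter has weight greater than $t$. If group $g$ has $D_g$ positions, each with probability $p_g$ of this event, then Bernoulli's inequality gives
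\begin{equation}
\Pr(W\leq t)^{1/D}=\prod_g(1-p_g)^{D_g/D}\geq1-v(t)/D .
\end{equation}
By Young's inequality, $y^D\geq Dzy-(D-1)z^{D/(D-1)}$ for $y,z\geq0$. With $z=t/\lambda$ we obtain
\begin{equation}
\Pr(W\leq t)\geq Dz-(D-1)z^{D/(D-1)}-zv(t).
\end{equation}
Also $\Pr(W>t)\leq v(t)$. Hence
\begin{align}
\E\ln\frac\lambda W&=\int_0^\lambda\Pr(W\leq t)\frac{dt}t-\int_\lambda^\infty\Pr(W>t)\frac{dt}t\nonumber\\
&\geq2-\frac1D-\frac1\lambda\int_0^\infty v(t)\,dt .
\end{align}
The last integral equals $\sum_iw_i\E(n_i\mid c)$. We average over $c$ and use $\sum_iw_i=1$.
\end{IEEEproof}

We combine it with a second moment calculation of the kind used for planted partitions \cite{MNS}.

\begin{theorem}\label{thLinear}
There is an absolute constant $c>0$ such that $m_\delta(n)\geq c(1-2\delta)n/\delta^2$ whenever $0<\delta<1/2$ and $n\geq2/(1-2\delta)$.
\end{theorem}
\begin{IEEEproof}
Let $2\leq D\leq n$ and $N:=D\lfloor n/D\rfloor\geq n/2$. Let $\mu_0$ be uniform on $[N]^D$. For $S\subset[N]$ with $|S|=N/D$, let $\mu_S$ be $\mu_0$ conditioned on exactly one position having its letter in $S$. For $0<\beta\leq1$ put $\mu_{S,\beta}:=(1-\beta)\mu_0+\beta\mu_S$.

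Let $\chi_S$ be the indicator of $S$, normalized to have mean zero and variance one on $[N]$. Under $\mu_S$ each letter is uniform, so
\begin{equation}
\frac{d\mu_S}{d\mu_0}(x)=1+\sum_{T\subset[D],\,|T|\geq2}c_T\prod_{a\in T}\chi_S(x_a),
\end{equation}
where the $c_T$ do not depend on $S$ and $\sum c_T^2=(1-1/D)^{1-D}-1<2$. The inner product of the densities of $\mu_{S,\beta}$ and $\mu_{S',\beta}$ is thus at most $1+2\beta^2\rho^2$, where $\rho$ is the correlation of $\chi_S$ and $\chi_{S'}$:
\begin{equation}
\rho=\frac{D^2}{(D-1)N}\Big(|S\cap S'|-\frac N{D^2}\Big).
\end{equation}
Let $S,S'$ be independent and uniform. Hoeffding's bound for sampling without replacement \cite{Ho} gives $\E e^{t\rho}\leq e^{t^2D/(2N)}$ for all real $t$. Integrating over a Gaussian $t$, we get
\begin{equation}
\E e^{2m\beta^2\rho^2}\leq(1-4m\beta^2D/N)^{-1/2}<1.12,
\end{equation}
provided that $m\leq N/(20D\beta^2)$. For such $m$, the average of $\mu_{S,\beta}^{\otimes m}$ has $\chi^2$-divergence less than $0.12$ from $\mu_0^{\otimes m}$, so the total variation distance is less than $1/3$. It remains to choose $D$ and $\beta$.

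Lemma \ref{generic} with one class and $\lambda=D/N$ gives
\begin{equation}
H(\mu_0)\geq\ln(N/D)+1-1/D,
\end{equation}
while $H(\mu_S)\leq\ln(N/D)$. If $\delta>1/12$, we take $\beta=1$ and $D=\lfloor1/(1-2\delta)\rfloor+1\leq2/(1-2\delta)$. The entropies then differ by more than $2\delta$.

If $\delta\leq1/12$, we take $D=2$ and $\beta=12\delta$. By symmetry every partition (\ref{ordered}) is optimal for $\mu_0$, with cell measures $w_i=(2N-2i+1)/N^2$. We number the letters of $S$ first. By convexity,
\begin{equation}
J_{\mu_S}(w)-\ln\frac N2\leq-2\int_0^{1/2}\ln(1-t)\,dt=1-\ln2 .
\end{equation}
Since $J$ is affine in the measure, $H(\mu_{S,\beta})\leq H(\mu_0)-\beta(\ln2-\frac12)<H(\mu_0)-2\delta$.
\end{IEEEproof}

To go above half a nat we need sources whose entropies differ by more than one. We shall hide their difference behind $\ell$ layers, in such a way that each layer multiplies by $j$ the number of linked words needed to detect it. One layer rests on the next lemma. It is a variant, with bounded mean, of the dual polynomial for OR \cite{Sp}; see also \cite{BIVW} and the moment matching in \cite{WY}.

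\begin{lemma}\label{moments}
For every integer $j\geq8$ there are finitely supported probability measures $\alpha^+,\alpha^-$ on $[0,j^5]$, both with mean $8$, which have the same first $j$ moments and satisfy $\alpha^+(\{1\}),\alpha^-(\{0\})\geq1-12/j$.
\end{lemma}
\begin{IEEEproof}
For $k\in[j]$ let $t_k:=jk^4$ and $L_k:=\prod_{i\neq k}(1-t_i)/(t_k-t_i)$. Then
\begin{equation}
|L_k|\leq\prod_{i\neq k}\frac{i^2}{|i^2-k^2|}\prod_{i\neq k}\frac{i^2}{i^2+k^2}\leq2\cdot2^{1-k},
\end{equation}
because the first product equals $2(j!)^2/((j-k)!(j+k)!)$. Put $c_k:=L_k/t_k$. For a polynomial $p$ of degree at most $j$, Lagrange interpolation of $(p(t)-p(0))/t$ gives $p(1)-p(0)=\sum_kc_k(p(t_k)-p(0))$. Write $[t]$ for the unit mass at $t$, and $c_k^\pm$ for the positive and negative parts of $c_k$. The measures
\begin{equation}
\begin{gathered}
{}[1]+\sum_k\big(c_k^-[t_k]+c_k^+[0]\big),\\
{}[0]+\sum_k\big(c_k^+[t_k]+c_k^-[0]\big)
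\end{gathered}
\end{equation}
thus agree on all such polynomials. Their mass is at most $1+4/j$ and their first moment is at most $4$. We normalize them, and then mix both with the unit mass at $j$, in a proportion at most $8/j$, to make the mean equal to $8$.
\end{IEEEproof}

We now construct the sources. Fix $\ell\geq2$; from here on the constants may depend on $\ell$, and $n\to\infty$. Put
\begin{equation}
\begin{gathered}
j:=\lceil(\ln n)^{1/\ell}\rceil,\quad\theta:=j^{-5},\\
D:=j^6,\quad R:=4j-\lceil j^{2/3}\rceil .
\end{gathered}
\end{equation}
Let $N_0$ be the largest multiple of $100^\ell j^5R$ not exceeding $n/2$, and let $N_l:=100^{1-l}N_0$ for $1\leq l\leq\ell$. The alphabet is the disjoint union of $V_0,\ldots,V_\ell$, where $|V_0|=\theta N_0$ and $|V_l|=N_l$ for $l\geq1$. In each $V_l$, exactly $\theta N_l$ letters are \emph{marked}; in particular all letters of $V_0$ are. A fraction $1/R$ of the marked letters of each $V_l$ are \emph{special}.

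The source $\mu_-$ generates a word as follows.
\begin{enumerate}
\item Draw a level $l\in\{0,\ldots,\ell\}$ with probability $p_l$ proportional to $400^{-l}$. If $l<\ell$, draw the sign $+$ with probability $3/4$ and $-$ otherwise. If $l=\ell$, the sign is $-$.
\item If $l<\ell$, form an \emph{upper group} of $D$ positions for letters from $V_{l+1}$. If the sign is $-$, mark them independently with probability $4\theta$. If it is $+$, mark none.
\item If $l\geq1$, draw $T$ from $\alpha^+$ or $\alpha^-$ according to the sign. Form a \emph{lower group} of $32D$ positions for letters from $V_l$, and mark them independently with probability $\theta T/8$. If $l=0$, the lower group consists of $4j$ marked positions for $V_0$ when the sign is $+$, and is absent otherwise.
\item Fill the positions independently and uniformly, the marked ones with marked letters and the others with unmarked letters.
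\end{enumerate}

The source $\mu_+$ differs in two ways. First, the sign at level $\ell$ is $+$. Second, in each group we number the marked positions consecutively and draw a uniform residue modulo $R$. The positions with this residue are filled with special letters, and the other marked positions with marked letters which are not special.

Given the level, each position for $V_l$, $l\geq1$, is marked with probability $\theta$. Under $\mu_+$, given all marks, each marked position is special with probability $1/R$. So under both sources each single letter is uniform on its $V_l$. Also, given all the earlier choices, the letters are independent and uniform on sets of size at least
\begin{equation}\label{Nstar}
N_*:=\theta N_\ell/R=\Theta(n/j^6).
\end{equation}

\begin{lemma}\label{gap}
We have $H(\mu_-)-H(\mu_+)\geq1+0.9\cdot400^{-\ell}-o(1)$.
\end{lemma}
\begin{IEEEproof}
Call an outcome \emph{regular} if its level is $0$, or its sign is $+$ and $T=1$, or its sign is $-$ and $T=0$. Given the level and the sign, this has probability $1-O(1/j)$.

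For $l<\ell$ let $B_l$ be the event ``level $l-1$ with sign $-$, or level $l$ with sign $+$''. Let $B_\ell$ be the event ``level $\ell-1$ with sign $-$, or level $\ell$''. These events form a partition, with the same probabilities $\beta_l$ under both sources. Put
\begin{equation}
\lambda_l:=\frac{4j\beta_l}{\theta N_l},\qquad h:=\sum_{l=0}^\ell\beta_l\ln\frac1{\lambda_l},
\end{equation}
and $a_l:=Dp_{l-1}/N_l$ for $l\geq1$. Then
\begin{equation}\label{ratios}
a_{l+1}=a_l/4,\quad\lambda_0=3a_1,\quad\lambda_l\geq a_l,\quad\lambda_\ell=1.01a_\ell,
\end{equation}
and all these numbers are $\Theta(D/n)$.

\emph{The source $\mu_+$.} In a regular outcome from $B_l$, the number of marked positions for $V_l$ has mean $4j$ and variance at most $4j$. So, except with probability $O(j^{-1/3})$, a word from $B_l$ has at least $R$ such positions and contains a special letter of $V_l$. Give each special letter of $V_l$ the weight $\lambda_l$. These weights sum to $4j/R=1+o(1)$.

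To serve the exceptional words, add to the weight of every letter $i$ the number $DU_i^D/(jn)$, where the $U_i$ are independent and uniform on $[0,1]$. The added total has mean at most $1/j$. For a word with $k$ distinct letters, minus the logarithm of its largest weight now has mean at most $\ln(jn/D)+D/k$. Every word has at least $D$ positions, and by (\ref{Nstar}) it repeats a letter with probability $o(1/D)$. Averaging Observation \ref{obsJ} over the $U_i$, we get
\begin{equation}
H(\mu_+)\leq h+O(j^{-1/3}\ln j)+o(1)=h+o(1).
\end{equation}

\emph{The source $\mu_-$.} We apply Lemma \ref{generic}, the class being the level, the sign and $T$. All groups have at least $4j$ positions. We take $\lambda_c=\lambda_l$ for regular outcomes from $B_l$ with $l<\ell$, $\lambda_c=a_\ell$ for regular outcomes from $B_\ell$, and $\lambda_c=j\lambda_0$ for the irregular ones.

A letter of $V_l$, $l\geq1$, occurs on average $a_l$ times in upper groups and $0.08a_l$ times in lower groups. So irregular outcomes contribute at most $1/j$ to $\E(n_i/\lambda_c)$. We check that the regular ones contribute at most $1$.

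A marked letter of $V_l$ occurs in a regular outcome only on $B_l$. Its expected number of such occurrences is at most $\lambda_l$ if $l<\ell$. If $l=\ell$, it is at most $a_\ell$, since regular words of level $\ell$ have no marked letters.

For an unmarked letter of $V_l$ we use (\ref{ratios}). At level $l-1$ with sign $-$ it occurs on average at most $a_l/4$ times, with $\lambda_c\geq a_l$. At level $l-1$ with sign $+$ it occurs at most $a_l$ times, with $\lambda_c\geq3a_l$. At level $l$ it occurs at most $0.08a_l$ times, with $\lambda_c\geq a_l/4$. The total is at most $\frac14+\frac13+0.32<1$.

Irregular outcomes change $\E\ln(1/\lambda_c)$ by $O(j^{-1}\ln j)$, so
\begin{equation}
H(\mu_-)\geq h+\beta_\ell\ln1.01+1-o(1).
\end{equation}
Finally, $\beta_\ell\geq p_{\ell-1}/4\geq99\cdot400^{-\ell}$.
\end{IEEEproof}

The two entropies do not depend on which letters are marked or special. We choose these letters uniformly at random, and denote by $P_\pm$ the resulting laws of $m:=\lfloor n/j^{19}\rfloor$ samples from $\mu_\pm$.

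\begin{lemma}\label{indist}
The total variation distance between $P_+$ and $P_-$ tends to zero.
\end{lemma}
\begin{IEEEproof}
Join each word of a sample to its letters, with one edge for each position. Call the sample \emph{thin} if this multigraph is a forest and each component has fewer than $j^\ell$ words.

\emph{Step 1: samples are thin with probability $1-o(1)$.} A word has at most $33D$ positions. Let $\rho:=m(33D)^2/N_*=O(1/j)$. By (\ref{Nstar}), a cycle through $k\geq1$ words exists with probability at most $\rho^k$. Counting spanning trees, a connected family of $k$ words exists with probability at most
\begin{equation}
\binom mk k^{k-2}(\rho/m)^{k-1}\leq me^k\rho^{k-1}.
\end{equation}
For $k=j^\ell\geq\ln n$ this tends to zero.

\emph{Step 2: independent kinds.} The \emph{kind} of a letter says whether it is marked and, for $\mu_+$, whether it is special. The level $l$ of a word $x$ can be read from it, and
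\begin{equation}
\mu_\pm(x)=p_l\,W_x\prod_a|V(a)|^{-1}.
\end{equation}
Here $V(a)$ is the part of the alphabet used at position $a$. The factor $W_x$ is the probability, given the level, of the pattern of kinds in $x$, divided by the product of the proportions of these kinds. At level $0$ the pattern includes the sign, which is visible. The probability $P_\pm$ of a sample is the mean of the product of these expressions over its words. Let $P_\pm^*$ be the same mean when the kinds of distinct letters are independent, with the given proportions.

Suppose that $k$ distinct letters are taken from a set of size $N$ with at most three kinds, of sizes $N^{(b)}$. Consider an assignment which gives the kind $b$ to $k_b\leq N^{(b)}$ of them. The ratio of its true probability to its probability under independence is
\begin{equation}
\prod_b\prod_{i<k_b}\Big(1-\frac i{N^{(b)}}\Big)\Big/\prod_{i<k}\Big(1-\frac iN\Big)\leq\Big(1-\frac kN\Big)^{-2}.
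\end{equation}
Indeed, at most $tN+3$ of the numbers $i/N^{(b)}$ lie in $[0,t]$, so the $s$-th smallest is at least $(s-3)/N$. A sample has at most $33Dm=o(|V_l|)$ letters, for every $l$. Hence, uniformly over all samples,
\begin{equation}\label{pointwise}
P_\pm\leq(1+o(1))P^*_\pm .
\end{equation}

\emph{Step 3: two cancellations on forests.} Suppose that the letters of a forest carry independent variables, and that each word carries a function of its letters' variables whose conditional mean, given any one of them, is $1$. Then the product of these functions has mean $1$. To see this, remove the words one at a time, always taking one which shares at most one letter with the rest.

For $\mu_+$, the factor $W_x$ is the product of a factor for the marks and a factor for the special letters given the marks. Conditionally on the marks, the second factors have the above property. So on a forest they can be dropped from $P^*_+$. From now on $W_x$ is only the factor for the marks.

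Next we sum $P^*_-$ over the signs and lower groups of the level $0$ words, keeping the rest of a thin sample fixed. The resulting factors have the above property, because each position for $V_1,\ldots,V_\ell$ is marked with probability $\theta$. What remains is the probability of the rest of the sample when the levels are drawn from $(p_l)$ and the letters are independent and uniform. Therefore
\begin{equation}\label{total}
\sum_{\text{thin samples}}P^*_-\leq1 .
\end{equation}

\emph{Step 4: $P^*_+=P^*_-$ on thin samples.} For $i\notin V_0$ let $\chi_i$ be the indicator that $i$ is marked, normalized to have mean zero and variance one. We expand
\begin{equation}
W_x=\sum_A\widehat W_x(A)\prod_{i\in A}\chi_i,
\end{equation}
where $A$ runs over the sets of letters of $x$ outside $V_0$. Let $x$ have level at least $1$. Then $\widehat W_x(A)$ is the mean of the corresponding product under the marking rule of the source.

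Split $A$ into its lower part $A'$ and its upper part $A''$, and suppose that $|A'|\leq j$. Given the sign, the two groups are independent. The mean of the product over $A'$ depends only on the first $j$ moments of $T$, so it is the same for both signs. Consequently $\widehat W_x(A)=\widehat W_x(A')\widehat W_x(A'')$. This number is the same for both sources, and
\begin{equation}\label{vanish}
\widehat W_x(A)=0\quad\text{if }|A'|\leq j\text{ and }1\in\{|A'|,|A''|\}.
\end{equation}

We multiply out the expansions. A term, given by a choice of sets $A_x$, has nonzero mean only if all its coefficients are nonzero and no letter belongs to exactly one $A_x$. The coefficients of the two sources can differ only when $|A_x|>j$ for a word $x$ of level $\ell$. Suppose that such a term has nonzero mean for one of the sources. Keep only the edges given by the chosen sets, and root at $x$ the tree which contains it.

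We claim that each letter $i\in V_l$ of this tree has at least $j^{l-1}$ words among its descendants, and we argue by induction from the leaves. The letter $i$ belongs to at least two chosen sets, so it has a child $y$. This settles the case $l=1$. If $l\geq2$, then $y$ has level at least $1$. If $A_y$ contains another letter from the group of $i$, we apply the induction hypothesis to that letter. Otherwise (\ref{vanish}) shows that $i$ is in the upper group of $y$ and that $A_y$ contains more than $j$ letters of $V_{l-1}$. Each of them has at least $j^{l-2}$ words among its descendants, which proves the claim.

The root has more than $j$ children in $V_\ell$, so its component has more than $j^\ell$ words. This is impossible in a thin sample.

\emph{Step 5.} By Step 4, (\ref{pointwise}) and (\ref{total}), the sum of $\max(P_+,P_-)$ over thin samples is at most $1+o(1)$. By Step 1, the sum of $P_++P_-$ over them is $2-o(1)$. So the sum of $\min(P_+,P_-)$ is $1-o(1)$.
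\end{IEEEproof}

\begin{theorem}\label{thLog}
Let $\ell\geq2$ be an integer and let $\delta=\frac12+\frac14400^{-\ell}$. Then $m_\delta(n)\geq n/(\ln n)^{20/\ell}$ for all large $n$.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{gap}, $H(\mu_-)-H(\mu_+)>2\delta$ for large $n$. By Lemma \ref{indist}, $m_\delta(n)>\lfloor n/j^{19}\rfloor$.
\end{IEEEproof}

\section{Concluding Remarks}

The results can also be read with the sample size fixed and the accuracy as the unknown. Theorems \ref{thSub} and \ref{thLinear} then show that, over a whole range of sizes, more data does not improve the limiting accuracy.

\begin{corollary}
If $k_n=o(n)$ and $\ln(n/k_n)=o((\ln\ln n)^{1/3})$, then
\begin{equation}
\lim_{n\to\infty}\inf\{\delta>0:m_\delta(n)\leq k_n\}=\frac12 .
\end{equation}
\end{corollary}

For instance, $n/\ln\ln n$ samples determine the entropy of a partition with error tending to zero, while for covers the best worst-case error tends to half a nat.

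A linear sample yields also a good code. We apply (\ref{transfer}) with $\mu$ and $\nu$ exchanged, together with Theorem \ref{thPlug} and Observation \ref{obsJ}.

\begin{corollary}
Let $m\geq n$. Take a partition (\ref{ordered}) which is optimal for the empirical measure of $m$ samples, and renumber the sets by decreasing empirical measure of their cells. With probability at least $0.98$, the new partition (\ref{ordered}) has entropy at most $H(\mu;\Q)+O(\sqrt{n/m})$ under $\mu$.
\end{corollary}

There is a gap between Theorems \ref{thSub} and \ref{thLog}, which leads to the following question.

\begin{problem}
Is there, for every $\delta>1/2$, an exponent $\gamma(\delta)>0$ such that $m_\delta(n)=O(n/(\ln n)^{\gamma(\delta)})$? By Theorem \ref{thLog}, such an exponent would have to tend to zero as $\delta$ decreases to $1/2$.
\end{problem}

\end{document}
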